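# Restarts and step-size changes in the Chambolle–Pock and Tseng methods: exact exponents for regularized least squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

For regularized least squares, the primal-dual algorithm of Chambolle and Pock has rate $O(1/N)$ with fixed steps and $O(1/N^2)$ when the steps change in every iteration. We determine the rates in between. Let $N$ iterations be divided into $M$ stages that use $Q$ step sizes, the $i$-th of them in $m_i$ stages, and put $P=\prod_i(m_i+1)$. For $N\ge 2^{10P}$ we prove that the best worst-case error is of order $N^{-2+2/P}$, up to factors polynomial in $M$.

The lower bound holds for every deterministic strategy that sees the regularizer only through the iterations and obeys a step-size bound which all stable fixed steps satisfy. The strategy may select its steps adaptively, restart anywhere and return any point. The bound also applies to Tseng's method and to Douglas–Rachford splitting. In particular, a single run with fixed steps cannot beat the order $1/N$, and one step size with $M-1$ restarts gives exactly the exponent $2M/(M+1)$.

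**2020 Mathematics Subject Classification:** 49M29, 65K10, 65Y20, 90C25, 90C60

**Keywords:** primal-dual algorithms, lower bounds, restarts, step sizes, Douglas–Rachford splitting, regularized least squares

## 1 Introduction

Let $X$ and $Y$ be Euclidean spaces. We study the problem

$$\min_{x\in X} F(x):=g(x)+\tfrac12\|Ax-b\|^2, \tag{1}$$

where

- $A\colon X\to Y$ is linear, $\|A^*A\|\le L$, and $b\in Y$;
- $g\colon X\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous (l.s.c.);
- $F$ has a minimizer $x^*$ with $\|x^*\|\le R$, and $F_*=F(x^*)$.

For (1), the primal-dual algorithm (PDA) of Chambolle and Pock [4] reads

$$x^{k}=\operatorname{prox}_{\tau g}(x^{k-1}-\tau A^*y^{k-1}),\qquad y^{k}=\frac{y^{k-1}+\sigma\,(A(2x^{k}-x^{k-1})-b)}{1+\sigma}. \tag{2}$$

Malitsky [12] eliminated the dual variable from (2) and found a close relative of Tseng's accelerated method [17]. He considered two regimes.

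- (i) The steps are fixed. A small $\sigma$ then permits a primal step far larger than $1/L$. Section 3.2 of [12] credits the good practical behavior of PDA to this fact and raises the problem of finding the fastest $\sigma$.
- (ii) The steps change in every iteration. Theorem 2 of [12] then gives the rate $O(1/N^2)$ for the objective.

Solvers often work between these regimes. They keep their parameters for a while, and then restart, extrapolate or retune [1, 15, 16]. Retuning can be expensive: in Douglas–Rachford splitting each new step size requires a new matrix factorization. We ask how much of the acceleration in (ii) survives when restarts and step sizes are both rationed.

**Contribution.** Suppose that $M$ stages use $Q$ step sizes with multiplicities $m_1,\dots,m_Q$, and let

$$P=(m_1+1)\cdots(m_Q+1).$$

Denote by $\mathcal E_N$ the best worst-case error after $N$ iterations over the deterministic strategies of Section 3.1. We prove that for $N\ge2^{10P}$

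$$\frac{2^{-26}}{M^{2}}\cdot\frac{LR^2}{N^{2-2/P}}\ \le\ \mathcal E_N\ \le\ 200M^2\cdot\frac{LR^2}{N^{2-2/P}}. \tag{3}$$

We have not optimized the constants. The best exponents for small $M$ and $Q$ are as follows.

| | $Q=1$ | $Q=2$ | $Q=3$ | $Q=4$ |
|---|---|---|---|---|
| $M=1$ | 1 | | | |
| $M=2$ | 4/3 | 3/2 | | |
| $M=3$ | 3/2 | 5/3 | 7/4 | |
| $M=4$ | 8/5 | 16/9 | 11/6 | 15/8 |

The upper bound comes from a simple restart scheme. Our main result is the lower bound. It limits the information about $g$ that the iterates contain, so no averaging, extrapolation or other post-processing can evade it. It remains true if $A$ and $b$ are known completely and the steps vary within a stage by a factor of two. The hard instances have a polyhedral $g$ and dimension $6M+6$, independent of $N$.

Related work is discussed at the start of Sections 3 and 4.

**Paper outline.** Section 2 fixes the notation and contains three lemmas. Section 3 defines the class of strategies and proves the upper bound (Theorem 1). Section 4 proves the lower bound (Theorem 2) and derives the number of stages needed for a nearly optimal rate. Section 5 lists open questions.

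## 2 Preliminaries

We write $f(x)=\frac12\|Ax-b\|^2$, $t_+=\max\{t,0\}$ and $\log_2^+t=(\log_2t)_+$. The conjugate of $\varphi$ is $\varphi^*$. The point $\operatorname{prox}_{\tau g}(z)$ is the minimizer of $g+\frac1{2\tau}\|\cdot-z\|^2$, so that

$$\bar x=\operatorname{prox}_{\tau g}(z)\iff \frac{z-\bar x}{\tau}\in\partial g(\bar x). \tag{4}$$

A polyhedral function is a finite maximum of affine functions, restricted to a polyhedron. Its subgradients are the convex combinations of the active gradients plus nonnegative combinations of the outer normals of the active constraints.

**Lemma 1.** *Let $g^+\ge g$ be proper l.s.c. convex functions and $\bar x=\operatorname{prox}_{\tau g}(z)$. If $g^+(\bar x)=g(\bar x)$, then $\bar x=\operatorname{prox}_{\tau g^+}(z)$.*

*Proof.* Replacing $g$ by $g^+$ does not decrease the proximal objective anywhere and does not change it at $\bar x$. $\square$

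The next lemma is the source of the product $P$.

**Lemma 2.** *Let $E_0\ge\dots\ge E_M>0$ and $D_1,\dots,D_M>0$ satisfy*

$$E_j\ge E_{j-1}-D_j,\qquad E_j\ge\min\{E_{j-1},D_j\},\qquad j=1,\dots,M.$$

*Suppose that $\{1,\dots,M\}$ is partitioned into groups of sizes $m_1,\dots,m_Q$ and that $D_j$ is constant on each group. Then $E_0\le E_M\prod_i(m_i+1)$.*

*Proof.* Call $j$ *useful* if $E_j<E_{j-1}$. A useful index satisfies $E_j\ge D_j$. Put $H_M=E_M$. Going backwards, put $H_{j-1}=H_j+D_j$ if $j$ is useful and $H_{j-1}=H_j$ otherwise. Then $H_j\ge E_j$ for all $j$.

Let $j_1>j_2>\cdots$ be the useful indices of one group, and let $D$ be the common value on that group. We have $H_{j_1}\ge D$ and $H_{j_{t+1}}\ge H_{j_t}+D$, hence $H_{j_t}\ge tD$. Therefore

$$\frac{H_{j_t-1}}{H_{j_t}}\le\frac{t+1}{t}.$$

The product of these ratios over the $i$-th group is at most $m_i+1$. Multiplying over all groups gives $E_0\le H_0\le E_M\prod_i(m_i+1)$. $\square$

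Finally, we need the ergodic estimate of Chambolle and Pock [5, Theorem 1]. We recall its proof because we use the boundary case $\tau\sigma L=1$.

**Lemma 3.** *Let $B$ be linear with $\|B^*B\|\le L$, let $\varphi$ be proper, l.s.c. and convex, and let $\tau\sigma L\le1$. Consider*

$$x^k=\operatorname{prox}_{\tau g}(x^{k-1}-\tau B^*y^{k-1}),\qquad y^k=\operatorname{prox}_{\sigma\varphi^*}\big(y^{k-1}+\sigma B(2x^k-x^{k-1})\big). \tag{5}$$

*Let $(\bar x,\bar y)$ be the average of $(x^k,y^k)$ over $k=1,\dots,n$, and let $\mathcal L(x,y)=g(x)+\langle Bx,y\rangle-\varphi^*(y)$. Then for all $x\in\operatorname{dom}g$ and $y\in\operatorname{dom}\varphi^*$*

$$\mathcal L(\bar x,y)-\mathcal L(x,\bar y)\le\frac1n\Big(\frac{\|x-x^0\|^2}{\tau}+\frac{\|y-y^0\|^2}{\sigma}\Big).$$

*Proof.* For $w=(x,y)$ put $|w|^2=\frac1\tau\|x\|^2-2\langle Bx,y\rangle+\frac1\sigma\|y\|^2$. This quadratic form lies between $0$ and $\frac2\tau\|x\|^2+\frac2\sigma\|y\|^2$. Let $[\cdot,\cdot]$ be the associated bilinear form. Applying (4) to both updates in (5) and adding the two subgradient inequalities, we get

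$$\mathcal L(x^k,y)-\mathcal L(x,y^k)\le[w^{k-1}-w^k,\,w^k-w]\le\tfrac12|w^{k-1}-w|^2-\tfrac12|w^k-w|^2.$$

It remains to sum over $k$ and use Jensen's inequality. $\square$

## 3 Regularized least squares with restarts

### 3.1 Problem description

Restarting PDA from averaged iterates is a standard device, and it is optimal for sharp problems such as linear programs [2]. More elaborate restart points come from extrapolation [15]. If one extrapolates after every iteration, Douglas–Rachford splitting solves (1) at the rate $O(1/N^2)$ with a single step size [14]. The following definition admits all such choices of restart points and keeps count of them.

A **stage of scale $\tau>0$** starts from a pair $(x^0,y^0)\in X\times Y$ and computes, for $k=1,2,\dots$,

$$\begin{aligned}
x^k&=\operatorname{prox}_{\tau_kg}(x^{k-1}-\tau_kA^*y^{k-1}),\\
y^k&=(1-\alpha_k)y^{k-1}+\alpha_k\big(A(x^k+\theta_k(x^k-x^{k-1}))-b\big),
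\end{aligned}\tag{6}$$

where

$$\tau\le\tau_k\le2\tau,\qquad 0\le\alpha_k\le\frac2{\tau L},\qquad 0\le\theta_k\le2. \tag{7}$$

We call the points $x^k$ with $k\ge1$ the *observed points*.

A **strategy** is a deterministic rule that runs $M$ stages with at most $N$ iterations in total and then returns a point $x_{\rm out}\in X$.

- It knows $A,b,L,R,N$. Its only information about $g$ consists of the observed points and the values of $g$ at them.
- Before each stage it chooses the scale and the starting pair. During the stage it chooses $\tau_k,\alpha_k,\theta_k$ and decides when to stop.
- These choices and $x_{\rm out}$ may depend in any way on the information collected so far.

The strategy has **pattern** $(m_1,\dots,m_Q)$ if in every run its stages can be partitioned into groups of these sizes so that the stages of a group share one scale. They need not be consecutive. Thus $M=\sum_im_i$.

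For a given pattern, $\mathcal E_N$ is the infimum over strategies of the supremum of $F(x_{\rm out})-F_*$ over all problems (1), in all dimensions, with the given $L$ and $R$.

### 3.2 Connection with the Chambolle–Pock, Tseng and Douglas–Rachford methods

**PDA.** Iteration (2) is (6) with $\alpha_k=\sigma/(1+\sigma)$ and $\theta_k=1$. Condition (7) excludes no stable pair of steps. Indeed, for $g=0$ and the scalar operator $A=\sqrt L$, the characteristic polynomial of (2) is

$$(t-1)\big((1+\sigma)t-1\big)+\tau\sigma L(2t-1).$$

It has a root below $-1$ whenever $\tau\sigma L>(4+2\sigma)/3$. Hence stability forces $\alpha_k\tau L\le4/3$. The accelerated method of [12] also fits the definition: it consists of $O(\log N)$ stages, one for each doubling of its primal step.

**Tseng's method.** With a constant parameter $\vartheta\in(0,1]$ and $\tau\vartheta L\le1$, the method of [17] is

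$$z^k=\vartheta x^k+(1-\vartheta)s^k,\qquad x^{k+1}=\operatorname{prox}_{\tau g}(x^k-\tau\nabla f(z^k)),\qquad s^{k+1}=\vartheta x^{k+1}+(1-\vartheta)s^k.$$

Since $s^{k+1}=z^k+\vartheta(x^{k+1}-x^k)$, we have

$$z^{k+1}=(1-\vartheta)z^k+\vartheta\big(x^{k+1}+(1-\vartheta)(x^{k+1}-x^k)\big).$$

With $y^k=Az^k-b$, this is (6) with $\alpha_k=\vartheta$ and $\theta_k=1-\vartheta$. This is the relationship of [12] read from the other side; see also [9].

**Douglas–Rachford splitting.** As observed in [4], this method with step $\tau$ is (5) with

$$B=\sqrt L\,I,\qquad \varphi=f(\cdot/\sqrt L),\qquad \tau\sigma L=1. \tag{8}$$

Each iteration solves a linear system with the matrix $I+\tau A^*A$, so $Q$ counts factorizations.

Our hard instances have $x=(u,v)$, $Ax=\sqrt L\,v$ and $b=0$. For them the $u$-component of the dual iterate vanishes for $k\ge1$, and its initial value can be absorbed into $x^0$. What remains is exactly (2). Hence the lower bound below also applies to strategies whose stages are Douglas–Rachford runs with constant steps.

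### 3.3 Acceleration by restarts

Fix a pattern and $N\ge M$. Put

$$n=\lfloor N/M\rfloor,\qquad P_i=\prod_{l\le i}(m_l+1),\qquad \nu_i=n^{2/P_i},$$

with $P_0=1$. Let $s_0=0$. For $i=1,\dots,Q$, run $m_i$ consecutive stages of (2), each of length $n$, with

$$\tau=\frac{n}{16\nu_iL},\qquad\sigma=\frac{16\nu_i}{n}. \tag{9}$$

Stage $j$ starts from $(0,As_{j-1}-b)$, and $s_j$ is the average of its observed points. The steps do not depend on $R$.

**Theorem 1.** *For every problem (1) and every $N\ge M$, this strategy satisfies*

$$F(s_M)-F_*\le200\,M^2\,LR^2\,N^{-2+2/P}.$$

*The same bound holds for Douglas–Rachford stages (5), (8) with the steps (9), started from $(0,\nabla\varphi(Bs_{j-1}))$.*

*Proof.* Iteration (2) is (5) with $B=A$ and $\varphi=\frac12\|\cdot-b\|^2$. So in both cases $F=g+\varphi\circ B$ and $\nabla\varphi$ is $1$-Lipschitz. Let $y^*=\nabla\varphi(Bx^*)$ and $y_j=\nabla\varphi(Bs_j)$. Put $\delta_0=LR^2/2$ and $\delta_j=F(s_j)-F_*<\infty$ for $j\ge1$.

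Since $-B^*y^*\in\partial g(x^*)$, for $j\ge1$ we have

$$\delta_j\ge\varphi(Bs_j)-\varphi(Bx^*)-\langle y^*,B(s_j-x^*)\rangle\ge\tfrac12\|y_j-y^*\|^2.$$

The inequality $\delta_0\ge\frac12\|y_0-y^*\|^2$ follows from Lipschitz continuity. Thus $\|y_j-y_{j-1}\|^2\le4(\delta_j+\delta_{j-1})$.

Apply Lemma 3 to stage $j$ with $(x,y)=(x^*,y_j)$. Here $\mathcal L(s_j,y_j)=F(s_j)$ and $\mathcal L(x^*,\bar y)\le F_*$. With $\omega=LR^2/n^2$, a stage of the $i$-th group therefore satisfies

$$\delta_j\le16\nu_i\omega+\frac{\delta_j+\delta_{j-1}}{4\nu_i}.$$

As $\nu_i\ge1$, this gives

$$\delta_j\le22\nu_i\omega+\frac{\delta_{j-1}}{3\nu_i}. \tag{10}$$

We claim that $\delta_j\le50\nu_i\omega$ at the end of the $i$-th group. This holds for $i=0$ because $\nu_0=n^2$. If it holds for $i-1$, we apply (10) $m_i$ times and use $\nu_{i-1}=\nu_i^{m_i+1}$ to get

$$\delta_j\le33\nu_i\omega+(3\nu_i)^{-m_i}\cdot50\nu_i^{m_i+1}\omega\le50\nu_i\omega.$$

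Hence $\delta_M\le50LR^2n^{-2+2/P}$. The theorem follows from $n\ge N/(2M)$. $\square$

## 4 Lower bound

### 4.1 Problem description

Black-box theory gives the lower bound $\Omega(LR^2/N^2)$ [13], and it does not see the number of restarts. Slower rates are known to be unavoidable for particular iterations. Examples are Douglas–Rachford splitting with a step fixed independently of the horizon [6, 7] and the last iterate of PDA on bilinear problems [10]. Arjevani and Shamir [3] exclude acceleration for linear methods with time-invariant coefficients that do not depend on the horizon. Recent papers [8, 11] give lower bounds for gradient descent with predetermined step-size schedules.

These method-specific results concern the iterates themselves. Here the output is arbitrary, and quadratic instances are of no help: a single run of gradient descent already spans the Krylov space in which the rate $1/N^2$ is attained. We place the difficulty in $g$ instead. We use the resisting-oracle technique of Nemirovski and Yudin [13], which was adapted to proximal oracles in [18]. The new ingredient is a construction that holds off a whole stage with only two new directions.

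**Theorem 2.** *Let $P=\prod_i(m_i+1)$ and $N\ge2^{10P}$. For every strategy with pattern $(m_1,\dots,m_Q)$ there is a problem (1) with $X=\mathbb R^{6M+6}$, $AA^*=LI$, $b=0$ and polyhedral $g$ such that*

$$F(x_{\rm out})-F_*\ \ge\ \tfrac12\|A(x_{\rm out}-x^*)\|^2\ \ge\ 2^{-26}M^{-2}\,LR^2\,N^{-2+2/P}.$$

*This remains true if each stage is allowed $N$ iterations.*

The proof shows that both terms in (10) are unavoidable. With a small step, the iterates cannot travel far enough along a gentle slope. With a large step, the error in the dual variable throws them far from the solution, and they cannot return in time.

Replacing $(g,A,y,\tau)$ by $(g/L,A/\sqrt L,y/\sqrt L,\tau L)$, we may assume $L=1$. From now on the strategy is fixed, and

$$X=U\times V,\qquad U=V=Y=\mathbb R^{3M+3},\qquad x=(u,v),\qquad Ax=v,\qquad b=0.$$

### 4.2 Construction of the regularizer

Let $X'=U'\times V'$, where $U'\subseteq U$ and $V'\subseteq V$ are subspaces. A **model** on $X'$ with center $\hat x=(\hat u,\hat v)\in X'$ is a function

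$$g(x)=\Lambda(x)-\langle\hat v,v\rangle+c,$$

where $c\in\mathbb R$ and $\Lambda$ is polyhedral, invariant under translations orthogonal to $X'$, and satisfies $\Lambda\ge0=\Lambda(\hat x)$. For such $g$ the center minimizes $F$, and

$$F(x)-F_*=\Lambda(x)+\tfrac12\|v-\hat v\|^2. \tag{11}$$

Run the strategy on $g$. We say that $g$ has **margin $\Delta$ after $j$ stages** if every point observed in the first $j$ stages lies in $X'$ and satisfies $\Lambda\ge\Delta$.

We modify a model only where the strategy has not looked. Call a polyhedral function $\Gamma\colon\mathbb R^3\to[0,+\infty]$ **$\Delta$-admissible with data $(\rho,r)$** if

- (A1) $\Gamma$ is nondecreasing in its first argument and $\Gamma(0,\rho,r)=0$;
- (A2) for some constant $C$ we have $\Gamma(\lambda,\xi,\eta)\ge\lambda+r\eta-C$ everywhere, with equality when $\lambda\ge\Delta$ and $\xi=\eta=0$.

Suppose we are given such a $\Gamma$ and a pair $(x^0,y^0)$ with $x^0=(u^0,v^0)$. Choose a unit vector $e\in U$ orthogonal to $U'$ and $u^0$. Choose a unit vector $e'\in V$ orthogonal to $V'$, $v^0$ and $y^0$. Write $\xi=\langle e,u\rangle$ and $\eta=\langle e',v\rangle$. The **extension** of $g$ by $\Gamma$ at $(x^0,y^0)$ is defined by

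$$\Lambda^+(x)=\Gamma(\Lambda(x),\xi,\eta),\qquad \hat x^+=\hat x+(\rho e,re'),\qquad g^+(x)=\Lambda^+(x)-\langle\hat v^+,v\rangle+c+C,$$

with $\Lambda^+=+\infty$ outside $\operatorname{dom}\Lambda$. Its subspace is

$$X^+=\operatorname{span}(U',u^0,e)\times\operatorname{span}(V',v^0,y^0,e').$$

Each factor gains at most three dimensions. So $M+1$ successive extensions are possible when we start from $X'=\{0\}$.

**Lemma 4.** *Let $g$ have margin $\Delta$ after $j$ stages, and let $g^+$ be its extension by a $\Delta$-admissible $\Gamma$.*

*(i) The function $g^+$ is a model on $X^+$, and $\|\hat x^+\|^2=\|\hat x\|^2+\rho^2+r^2$. The first $j$ stages, including the observed values, are the same for $g^+$ and $g$. Their observed points satisfy $\Lambda^+\ge\Gamma(\Delta,0,0)$.*

*(ii) Let $(x^0,y^0)$ be the starting pair of stage $j+1$, and run this stage on $g^+$. Its iterates $x^k$ lie in $X^+$. Let $\xi_k,\eta_k$ be the two new coordinates of $x^k$, and put $\lambda_k=\Lambda(x^k)$ and $\zeta_k=\langle e',y^k\rangle$. Then*

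$$\begin{gathered}
\xi_0=\eta_0=\zeta_0=0,\\
\Big(\frac{\xi_{k-1}-\xi_k}{\tau_k},\ r-\zeta_{k-1}+\frac{\eta_{k-1}-\eta_k}{\tau_k}\Big)\in\partial\,\Gamma(\lambda_k,\cdot,\cdot)(\xi_k,\eta_k),\\
\zeta_k=(1-\alpha_k)\zeta_{k-1}+\alpha_k\big(\eta_k+\theta_k(\eta_k-\eta_{k-1})\big).
\end{gathered}\tag{12}$$

*Proof.* (i) The function $\Lambda$ is constant along the two new directions. By (A1), $\Lambda^+$ is therefore a nonnegative polyhedral function that vanishes at $\hat x^+$. It depends only on the projection onto $X^+$. The formula for $\|\hat x^+\|$ follows from orthogonality.

By (A2), $g^+\ge g$, with equality at all points observed in the first $j$ stages. Lemma 1 and induction over the iterations show that these stages do not change. At their observed points $\xi=\eta=0$ and $\Lambda\ge\Delta$, so $\Lambda^+\ge\Gamma(\Delta,0,0)$.

(ii) The function $g^+$ is invariant under translations orthogonal to $X^+$, so its proximal operators map $X^+$ into itself. By induction, $x^k\in X^+$ and $A^*y^k\in X^+$.

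The first line of (12) follows from the choice of $e$ and $e'$, and the third line follows from (6). The point $x^k$ minimizes

$$g^+(x)+\langle y^{k-1},v\rangle+\tfrac1{2\tau_k}\|x-x^{k-1}\|^2.$$

On the plane through $x^k$ spanned by the two new directions, this function equals, up to a constant,

$$\Gamma(\lambda_k,\xi,\eta)-r\eta+\zeta_{k-1}\eta+\tfrac1{2\tau_k}\big((\xi-\xi_{k-1})^2+(\eta-\eta_{k-1})^2\big).$$

Its optimality condition is the second line of (12). $\square$

The restart point and all earlier directions enter (12) only through the numbers $\lambda_k$. The next two lemmas hold for **arbitrary** real $\lambda_k$. This is why arbitrary restarts cause no difficulty.

### 4.3 Small steps

**Lemma 5.** *Let $0<h\le\Delta$ and $\rho>0$. The function*

$$\Gamma(\lambda,\xi,\eta)=\max\{\lambda-\Delta+h,\ h(1-\xi/\rho),\ 0\}$$

*is $\Delta$-admissible with data $(\rho,0)$, and $\Gamma(\Delta,0,0)=h$. Under (7), every solution of (12) satisfies*

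$$\Gamma(\lambda_k,\xi_k,\eta_k)\ge h\Big(1-\frac{2\tau Nh}{\rho^2}\Big),\qquad1\le k\le N.$$

*Proof.* Conditions (A1) and (A2) hold with $C=\Delta-h$. The $\xi$-component of any subgradient is at least $-h/\rho$. Hence $\xi_k-\xi_{k-1}\le2\tau h/\rho$, and so $\xi_k\le2\tau Nh/\rho$. Now use $\Gamma\ge h(1-\xi/\rho)$. $\square$

### 4.4 Large steps

In the next construction the new dual coordinate has to climb from $0$ to $r$, which takes at least a constant multiple of $\tau$ iterations. Meanwhile the primal iterate is pressed against slightly slanted faces and slides in the direction $e$ over a distance of order $\tau r$. Only a very gentle slope leads back.

**Lemma 6.** *Let $\Delta>0$ and $\tau\ge36$. Put $r=\sqrt{\Delta/5}$ and $\kappa=2^{-14}\min\{1,\tau/N\}$. Define*

$$G(l,a,w)=\max\big\{\,l-4+w,\ \ l-4+2w-a,\ \ \kappa l,\ \ \kappa|a|,\ \ \kappa|w-1|\,\big\}$$

*if $0\le w\le2+a$, and $G=+\infty$ otherwise. The function*

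$$\Gamma(\lambda,\xi,\eta)=r^2\,G\Big(\frac{\lambda}{r^2},\ \frac{32\,\xi}{\tau r},\ \frac\eta r\Big)$$

*is $\Delta$-admissible with data $(0,r)$, and $\Gamma(\Delta,0,0)=\Delta/5$. Under (7), every solution of (12) satisfies*

$$\Gamma(\lambda_k,\xi_k,\eta_k)\ge2^{-20}\min\{1,\tau/N\}\,\Delta,\qquad1\le k\le N.$$

*Proof.* The function $G$ is nonnegative and nondecreasing in $l$, and $G(0,0,1)=0$. Moreover $G\ge l-4+w$, with equality for $l\ge5$ and $a=w=0$. This gives admissibility with $C=4r^2$, as well as $\Gamma(\Delta,0,0)=r^2$.

In the variables $(a,w)$, the affine pieces of $G$ have the gradients

$$(0,1),\quad(-1,2),\quad(0,0),\quad(\pm\kappa,0),\quad(0,\pm\kappa),$$

and the two constraints have the outer normals $(0,-1)$ and $(-1,1)$. Hence every $(p,q)\in\partial G(l,\cdot,\cdot)(a,w)$ has the following properties.

- (a) $p\le\kappa$.
- (b) If $w>\max\{a,0\}$, then $p+q/2\le\kappa$. Indeed, the first piece and the constraint $w\ge0$ are inactive.
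- (c) If $G(l,a,w)<\kappa/8$, then $|a|<1/8$ and $|q|\le\kappa$. Indeed, $l$, $|a|$ and $|w-1|$ are all less than $1/8$. So the first two pieces are negative, hence inactive, and both constraints are inactive.

Let $(l_k,a_k,w_k)$ be the arguments of $G$ at iteration $k$. Put $z_k=\zeta_k/r$ and $\beta_k=2^{10}\tau_k/\tau^2$. Then (12) says that $a_0=w_0=z_0=0$ and that, for some subgradients $(p_k,q_k)$,

$$a_k=a_{k-1}-\beta_kp_k,\qquad q_k=1-z_{k-1}+\frac{w_{k-1}-w_k}{\tau_k}, \tag{13}$$

$$z_k=(1-\alpha_k)z_{k-1}+\alpha_k\big(w_k+\theta_k(w_k-w_{k-1})\big). \tag{14}$$

By (7), $2^{10}/\tau\le\beta_k\le2^{11}/\tau$ and $0\le\alpha_k\le2/\tau\le1$.

We claim that $G(l_k,a_k,w_k)\ge\kappa/8$ for $1\le k\le N$. Suppose that this fails at an index $K\le N$. Consider

$$t_k=\sum_{i=1}^k\beta_i(\kappa-p_i)=a_k+\kappa\sum_{i=1}^k\beta_i.$$

By (a), the sequence $(t_k)$ is nondecreasing. By (c) and the choice of $\kappa$,

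$$t_K<\frac18+\kappa N\,\frac{2^{11}}{\tau}\le\frac14. \tag{15}$$

Thus $a_k\le t_k<1/4$ for all $k\le K$, and the constraints give $0\le w_k\le9/4$. Since $\tau_k\ge36$, (13) yields

$$|q_k-(1-z_{k-1})|\le\tfrac1{16},\qquad1\le k\le K. \tag{16}$$

For $k=K$, this and (c) show that $z_{K-1}\ge1-\frac1{16}-\kappa\ge\frac78$. Let $J\le K-1$ be the first index with $z_J\ge7/8$.

Call an index $k\in\{1,\dots,J\}$ *high* if $w_k>1/4$. Since $w_k,w_{k-1}\ge0$ and $0\le\theta_k\le2$, the last bracket in (14) is at most $3w_k$. Convexity of $t\mapsto t_+$ gives

$$\big(z_k-\tfrac34\big)_+\le\big(z_{k-1}-\tfrac34\big)_++\alpha_k\big(3w_k-\tfrac34\big)_+.$$

The last term vanishes unless $k$ is high, and then it is at most $6\alpha_k\le12/\tau$. The left-hand side goes from $0$ at $k=0$ to at least $1/8$ at $k=J$. Therefore there are at least $\tau/96$ high indices.

At a high index $z_{k-1}<7/8$, so $q_k\ge1/16$ by (16). Also $w_k>\max\{a_k,0\}$, so (b) gives $\kappa-p_k\ge1/32$. Consequently

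$$t_K\ge\frac\tau{96}\cdot\frac{2^{10}}\tau\cdot\frac1{32}=\frac13,$$

which contradicts (15). This proves the claim, and hence

$$\Gamma(\lambda_k,\xi_k,\eta_k)\ge\frac{\kappa r^2}8=\frac{\kappa\Delta}{40}\ge2^{-20}\min\{1,\tau/N\}\,\Delta.\qquad\square$$

### 4.5 Proof of Theorem 2

Put

$$S=\frac{R^2}{4M(M+1)},\qquad\gamma=\frac M{M+1},\qquad\rho^2=\frac{R^2}{2M}.$$

We construct models $g_0,\dots,g_M$ and numbers $1=d_0\ge\dots\ge d_M>0$ such that $g_j$ has margin $\Delta_j=\gamma^jSd_j$ after $j$ stages. We start with $g_0=0$, $X'=\{0\}$ and $\hat x=0$, for which the margin condition is empty.

Suppose that $g_{j-1}$ has been built. Running the strategy on it determines the starting pair and the scale $T_j$ of stage $j$. Define

$$d_j=\max\Big\{\min\Big\{d_{j-1},\frac1{T_jN}\Big\},\ \ 2^{-20}\min\Big\{1,\frac{T_j}N\Big\}\,d_{j-1}\Big\}. \tag{17}$$

We obtain $g_j$ by extending $g_{j-1}$ at this starting pair. By Lemma 4(i), the strategy chooses the same pair and the same scale when it is run on $g_j$.

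*Case (a): the first term in (17) attains the maximum.* Use Lemma 5 with $\Delta=\Delta_{j-1}$ and $h=\gamma^{j-1}Sd_j$. Then $h\le\Delta_{j-1}$, and

$$\frac{2T_jNh}{\rho^2}\le\frac{2S}{\rho^2}=\frac1{M+1}.$$

By Lemmas 4 and 5, $g_j$ has margin $\gamma h=\Delta_j$ after $j$ stages.

*Case (b): the second term in (17) is strictly larger.* It is less than $d_{j-1}$, so it must exceed $1/(T_jN)$. Since $d_{j-1}\le1$, this forces $T_j>2^{10}$. Thus Lemma 6 applies with $\Delta=\Delta_{j-1}$ and $\tau=T_j$. By Lemmas 4 and 6, $g_j$ has margin

$$2^{-20}\min\{1,T_j/N\}\,\Delta_{j-1}\ge\Delta_j$$

after $j$ stages.

*The final extension.* Let $x_{\rm out}$ be the output of the strategy on $g_M$, and let $r=\sqrt{\Delta_M}$. The function $\max\{\lambda+r\eta-r^2,0\}$ is $\Delta_M$-admissible with data $(0,r)$. Let $g$ be the extension of $g_M$ by this function at $(x_{\rm out},0)$, and let $x^*$ be its center.

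By Lemma 4(i), the strategy returns the same point on $g$. The last new coordinate $\eta$ equals $0$ at $x_{\rm out}$ and $r$ at $x^*$. So (11) gives

$$F(x_{\rm out})-F_*\ge\tfrac12\|A(x_{\rm out}-x^*)\|^2\ge\tfrac12\Delta_M. \tag{18}$$

An extension in case (a) adds $\rho^2$ to the squared norm of the center, and every other extension adds at most $S$. Hence $\|x^*\|^2\le M\rho^2+(M+1)S\le R^2$.

*Estimate of $d_M$.* Put

$$E_j=20+\log_2^+(N^2d_j),\qquad D_j=20+\log_2^+(N/T_j).$$

The first term in (17) gives $E_j\ge\min\{E_{j-1},D_j\}$. The second term equals $2^{-D_j}d_{j-1}$ and gives $E_j\ge E_{j-1}-D_j$. The numbers $T_1,\dots,T_M$ are the scales of the run on $g$, so $D_j$ is constant on the groups of the pattern. By Lemma 2 and the assumption $N\ge2^{10P}$,

$$E_M\ge\frac{E_0}P>\frac2P\log_2N\ge20.$$

Since $E_M>20$, we have $E_M=20+\log_2(N^2d_M)$. Therefore $d_M\ge2^{-20}N^{-2+2/P}$.

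Finally, $\gamma^M\ge1/4$ and $S\ge R^2/(8M^2)$. Inserting these bounds into (18) completes the proof. $\square$

### 4.6 Consequences

Theorems 1 and 2 together give (3). For fixed $M$ and $N\to\infty$, three cases deserve mention.

- With one stage, $\mathcal E_N=\Theta(LR^2/N)$. This answers the worst-case version of the question in [12, Section 3.2] up to a constant factor. No stable choice of $\sigma$ and $\tau$ improves the order of the proximal gradient method, even if it depends on $N$.
- With one scale and $M$ stages, $\mathcal E_N=\Theta(LR^2N^{-2M/(M+1)})$.
- With a new scale allowed in each stage, $\mathcal E_N=\Theta(LR^2N^{-2+2^{1-M}})$.

Since the factors in (3) are polynomial in $M$, we can also let $M$ grow with $N$.

**Corollary 1.** *Consider the least number of stages for which some pattern gives $\mathcal E_N\le LR^2N^{-2}(\log N)^5$. As $N\to\infty$, this number is*

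*(i) $\Theta\big((\log N/\log\log N)^{1/Q}\big)$ if the pattern has at most $Q$ groups, with $Q$ fixed;*

*(ii) $(1+o(1))\log_2\log N$ if the number of groups is unrestricted.*

*Proof.* Let $W=\log N/\log\log N$, and let $N$ be large. If $P\ge W$ and $M\le\log N$, then $N^{2/P}\le(\log N)^2$ and Theorem 1 gives the required accuracy. These conditions hold for $m_1=\dots=m_Q=\lceil W^{1/Q}\rceil$ in case (i), and for $\lceil\log_2W\rceil$ groups of size one in case (ii).

Conversely, suppose that the accuracy is reached with $M\le\log N$. Either $N<2^{10P}$, or Theorem 2 gives $N^{2/P}\le2^{26}(\log N)^7$. In both cases $P\ge W/4$ for large $N$. It remains to note that $P\le(M+1)^Q$ and $P\le2^M$. $\square$

**Remark 1.**

- (a) In the hard instances $A$ is surjective and the dual solution is $y^*=Ax^*$. So Theorem 2 also bounds $\frac12\|y_{\rm out}-y^*\|^2$ from below for any dual estimate $y_{\rm out}$. This is the quantity for which the accelerated algorithm of [4] has its $O(1/N^2)$ guarantee.
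- (b) A stage with one iteration is an arbitrary call of the proximal operator of $g$. Methods that add an inertial or anchoring step after every iteration therefore have $M=N$ in our count, and Theorem 2 places no restriction on them.

## 5 Conclusion and further research

For regularized least squares we have found the exact exponent of the Chambolle–Pock method under any fixed pattern of restarts and step sizes, within the deterministic class (6)–(7). The same exponent holds for Douglas–Rachford splitting, and the lower bound also covers Tseng's method. In particular, the rate $O(1/N^2)$ of [12] cannot be obtained with a bounded number of restarts and retunings. The following questions remain open.

1. The two sides of (3) differ by a factor of order $M^4$. What is the correct dependence on $M$?
2. The construction reacts to the scale and the starting pair of each stage. Does Theorem 2 hold for randomized strategies?
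3. We count every change of scale as a new stage. What rate is possible if one may switch freely among $Q$ stored step sizes but may never restart?
4. Is there a similar law for minimizing a strongly convex function under linear constraints, the setting of [12, Theorem 5]?
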